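\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wn}[1]{\|#1\|_{\mathbb{A}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Linear Hands-off Controllers Can Need Superpolynomial Order: A Sharp Asymptotic Trade-off for Weakly Unstable Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the set-based hands-off scheme of Speril\u{a}, Olaru and Drobot, a linear time-invariant controller returns the state to a region in which the plant runs unattended. It is shown that this controller may need superpolynomially many states. The plants considered are single-input banks of weakly unstable, non-resonant oscillators with $n$ states, an impulsive matched disturbance and small noise. A memoryless relay performs the task with the asymptotically least input amplitude. The smallest linear controller that does so with any fixed larger multiple of this amplitude has order $e^{\Theta(\sqrt n)}$. For superpolynomial orders, the least amplitude is determined up to a factor $1+o(1)$. The lower bound assumes neither closed-loop stability nor the existence of invariant sets.
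\end{abstract}

\begin{IEEEkeywords}
controller order, dynamical feedback, hands-off control, input constraints, lower bounds
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{H}{ands-off} control seeks to leave a plant unactuated for as much of its operation as possible. The established formulation \cite{nqn} measures this in time. Speril\u{a}, Olaru and Drobot \cite{sod} proposed a spatial one, in which the loop stays open inside a prescribed region and a linear time-invariant (LTI) controller is started whenever the state escapes. An attraction of their scheme is its low online cost, since the control law is just a linear filter. The order $n_K$ of that filter is a free parameter of their synthesis, and \cite{sod} does not address how large it has to be.

In this paper, we show that $n_K$ cannot be bounded by a polynomial in the plant order $n$. This remains so when a linear solution exists and the input constraint is then relaxed by any constant factor. Our plants are banks of weakly unstable, non-resonant oscillators that share one actuator and receive kicks through it. For small noise and $\ln n_K/\ln n\to\infty$, the least input amplitude at order $n_K$ is, in suitable units,
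\begin{equation*}
(1+o(1))\Big/\kappa\Big(\frac{2\ln n_K}{\pi\sqrt n}\Big).
\end{equation*}
Here $\kappa(b)=be^{-b^2/2}$ for $b\le 1/2$, and $\kappa$ increases to $\sqrt{2/\pi}$ without reaching it. A relay attains this limit with no memory.

It has long been known that \emph{exactly} optimal $\ell_1$ controllers can have arbitrarily high order \cite{mb}, even under state feedback \cite{dd}. Rational approximations of controllers that minimize the peak response to a fixed input were studied in \cite{ws}. Our bound is of a different kind: it survives constant-factor relaxations and describes the growth with the plant order. Its main tool comes from Banach space theory. Pisier's inequality \cite{pisier} implies that a bounded function on the discrete cube with $s$ Fourier terms has first-level coefficients of total size $O(\log s)$, and Bourgain \cite{bourgain} showed that this order is attained; see \cite{irrry} for both statements in this form. We borrow the use of an analytic family of positive product kernels from Pisier, and random sparsification from Bourgain. What we add is the reduction from reset controllers, a stabilizing realization, and the exact asymptotics of the analogous problem on the torus.

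Section~\ref{sec:prelims} describes the scheme and the plants. Section~\ref{sec:main} states the results and constructs the controller, and Section~\ref{sec:ex} evaluates the bounds. Section~\ref{sec:outro} lists open questions. The proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}\label{subsec:notation}

We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the standard basis vectors, and $\oplus$, $\ominus$ for the Minkowski sum and the Pontryagin difference. Throughout, $n=2p\ge4$, and asymptotic notation refers to $n\to\infty$.

On the torus $\mathbb T^p=(\mathbb R/2\pi\mathbb Z)^p$, the symbol $\E$ denotes the uniform average. We put $\hat f(\ell):=\E[f(\phi)e^{-\ii\langle\ell,\phi\rangle}]$ for $\ell\in\mathbb Z^p$, and $\wn f:=\sum_\ell|\hat f(\ell)|$, which is a submultiplicative norm. The function
\begin{equation*}
Y_n(\phi):=\frac{2}{\sqrt n}\sum_{j=1}^p\cos\phi_j
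\end{equation*}
has unit variance and satisfies $\E e^{\zeta Y_n}\le e^{\zeta^2}$ for real $\zeta$, by Hoeffding's lemma. It converges in law to a standard normal variable $Y$, whose density we denote by $\varphi$.

For $b>0$, let $\mathcal E_b$ be the set of entire functions $\psi$ that are real on $\mathbb R$ and satisfy $|\psi(\zeta)|\le e^{b|\mathrm{Im}\,\zeta|}$. We use two classical facts \cite{boas,horm}. Each $\psi\in\mathcal E_b$ has $|\psi'|\le b$ on $\mathbb R$ (Bernstein). A measurable $\psi:\mathbb R\to[-1,1]$ agrees almost everywhere with a member of $\mathcal E_b$ if and only if its distributional Fourier transform is supported in $[-b,b]$ (Paley--Wiener--Schwartz).

\subsection{Problem Statement}\label{subsec:problem}

The scheme of \cite{sod} concerns the plant
\begin{equation}\label{eq:plant}
\begin{aligned}
x[k+1]&=Ax[k]+\sigma[k]Bu[k]+(1-\sigma[k])d[k]+w[k],\\
y[k]&=x[k]+v[k],
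\end{aligned}
\end{equation}
with $d\in\mathcal D$, $w\in\mathcal W$, $v\in\mathcal V$, constraint sets $\mathcal X$ and $\mathcal U$, and a hands-off region $\mathcal S$. While $\sigma=1$, the input comes from a controller of order $n_K$,
\begin{equation}\label{eq:ctl}
\begin{aligned}
x_K[k+1]&=A_Kx_K[k]+B_Ky[k],\\
u[k]&=C_Kx_K[k]+D_Ky[k],
\end{aligned}
\end{equation}
and otherwise $u=0$. The signal $\sigma$ turns to $1$, and $x_K$ is reset to zero, when $y\notin\mathcal S\ominus(-\mathcal V)$. It turns back to $0$ when $y\in\Omega_I\ominus(-\mathcal V)$, for a chosen $\Omega_I\subseteq\mathcal S$. The initial state lies in $\mathcal S_c:=\mathrm{conv}(\mathcal S\cup(A\mathcal S\oplus\mathcal W\oplus\mathcal D))$, and so does the state at the start of each activation.

We say that the scheme \emph{succeeds} if, in every run, $x\in\mathcal X$ and $u\in\mathcal U$ at all times, $x\in\mathcal S$ whenever $\sigma=0$, and each activation ends within a common time bound.

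Let $(A_{CL},B_{CL},C_{CL},D_{CL})$ realize the closed loop with state $(x,x_K)$, input $(w,v)\in\mathcal Z:=\mathcal W\times\mathcal V$ and output $u$. Put $\mathcal N:=(-\mathcal V)\oplus\mathcal V$. We call \eqref{eq:ctl} \emph{certified} if $A_{CL}$ is Schur and there are polyhedra $\Omega_I$, $\Omega_O$ containing the origin, and $\varepsilon_s,\beta\in(0,1)$, such that:
\begin{enumerate}
\item[I)] $\Omega_I\subseteq\varepsilon_s\mathcal S$, the set $\Omega_I\ominus\mathcal N$ is a neighbourhood of the origin, and $\bigoplus_{k=0}^t[I_n\ O]A_{CL}^kB_{CL}\mathcal Z\subseteq\beta(\Omega_I\ominus\mathcal N)$ for all $t\ge0$;
\item[O)] $\mathcal S_c\times\{0\}\subseteq\Omega_O$, $\ A_{CL}\Omega_O\oplus B_{CL}\mathcal Z\subseteq\Omega_O$, $\ [I_n\ O]\Omega_O\subseteq\mathcal X$ and $C_{CL}\Omega_O\oplus D_{CL}\mathcal Z\subseteq\mathcal U$.
\end{enumerate}
These are conditions I1)--I3) and O1)--O4) of \cite{sod}. By \cite[Theorem III.1]{sod}, the scheme succeeds with any certified controller.

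We now fix the plants. Given $\omega\in\mathbb R^p$ and $\rho=1+\epsilon>1$, let $A/\rho$ be block diagonal, with the planar rotations through $\omega_1,\dots,\omega_p$ as its blocks, and let $B:=[1\ 0\ \cdots\ 1\ 0]^\top$. In the coordinates $z_j:=x_{2j-1}+\ii x_{2j}$, the controlled and noise-free dynamics are
\begin{equation}\label{eq:osc}
z_j[t+1]=\rho e^{\ii\omega_j}z_j[t]+u[t],\qquad j=1,\dots,p.
\end{equation}
For an amplitude $\gamma>0$ and a noise level $\nu\in(0,1/8]$, take
\begin{equation*}
\begin{gathered}
\mathcal S:=[-1,1]^n,\quad \mathcal X:=n^3\mathcal S,\quad \mathcal U:=[-\gamma,\gamma],\\
\mathcal W=\mathcal V:=\nu\mathcal S,\quad \mathcal D:=B[-n,n]\oplus\nu\mathcal S.
\end{gathered}
\end{equation*}
Up to the term $\nu\mathcal S$, the uncontrolled input enters through the actuator, as in the vehicle example of \cite{sod}. The following assumption is in force for the rest of the paper.

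\begin{assumption}\label{asu}
With $M:=(2n^2+1)^p$ and
\begin{equation*}
\Delta:=\min\big\{|1-e^{\ii\langle\ell,\omega\rangle}|:\ell\in\mathbb Z^p,\ 0<\|\ell\|_\infty\le2n^2\big\},
\end{equation*}
we have $\Delta>0$ and $\epsilon\le\Delta/(8M^2)$.
\end{assumption}

Almost every $\omega$ has $\Delta>0$. Since $\sqrt2\rho+2\nu\le2$, we have
\begin{equation}\label{eq:R}
\mathcal S_c\subseteq\mathcal R:=B[-n,n]\oplus2\mathcal S\subseteq\mathcal X,
\end{equation}
and all the standing assumptions of \cite{sod} hold. Our asymptotic statements apply to every sequence of such plants. We measure amplitudes against
\begin{equation*}
\bar\gamma:=\epsilon n^{3/2},\qquad \gamma_\circ:=\sqrt{\pi/2}\;\bar\gamma .
\end{equation*}

A finite input $u[0],\dots,u[T-1]$ is called \emph{recovering} if it steers \eqref{eq:osc} from $x[0]=nB$ to some $x[T]\in\mathcal S$. The state $nB$ lies in $\mathcal S_c\setminus\mathcal S$ and zero noise is admissible. Hence a successful scheme generates a recovering input with $|u|\le\gamma$. Our goal is to determine two quantities:
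\begin{enumerate}
\item[$i)$] $\gamma_{\rm rec}(N)$, the infimum of $\max_t|u[t]|$ over the recovering inputs generated by controllers \eqref{eq:ctl} of order at most $N$, stabilizing or not, from any $x_K[0]$;
\item[$ii)$] $\gamma_{\rm cert}(N)$, the infimum of those $\gamma$ for which some controller of order at most $N$ is certified for all sufficiently small $\nu$.
\end{enumerate}
By the preceding observation, $\gamma_{\rm rec}(N)\le\gamma_{\rm cert}(N)$.

\section{Main Results}\label{sec:main}

\subsection{Theoretical Aspects}

The first result is non-asymptotic. It also allows the controller to be reset or exchanged during an activation.

\begin{theorem}\label{thm:lower}
Let a recovering input with $|u|\le\gamma$ consist of $m$ consecutive pieces, each generated by a controller \eqref{eq:ctl} of order at most $n_K$ from an arbitrary controller state. Then
\begin{equation}\label{eq:lower}
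n+n_K\ \ge\ \frac1{9m^2}\exp\Big(\Big(1-\frac2n\Big)\frac{\pi}{2e}\,\frac{\bar\gamma}{\gamma}\,\sqrt n\Big).
\end{equation}
In particular, \eqref{eq:lower} holds with $m=1$ for every controller \eqref{eq:ctl} with which the scheme succeeds.
\end{theorem}
\begin{proof}
Given in the appendix.
\end{proof}

\begin{remark}
The bound cannot be evaded by better invariant sets, by a better initialization of the synthesis in \cite{sod}, or by resetting $x_K$ to a nonlinear function of the measurements. It also applies to the minimal realization recommended after \cite[Corollary III.1]{sod}, so it bounds the McMillan degree.
\end{remark}

The exact trade-off is described by the function
\begin{equation*}
\kappa(b):=\sup\{\E[Y\psi(Y)]:\psi\in\mathcal E_b\}.
\end{equation*}

\begin{lemma}\label{lem:kappa}
The function $\kappa$ is nondecreasing and $1$-Lipschitz. It is strictly below $\sqrt{2/\pi}$ and tends to this value as $b\to\infty$. For $b\le1/2$, we have $\kappa(b)=be^{-b^2/2}$. Consequently, $b_n'/b_n\to1$ implies $\kappa(b_n')/\kappa(b_n)\to1$.
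\end{lemma}
\begin{proof}
Given in the appendix.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $N=N(n)$ satisfy $\ln N/\ln n\to\infty$. Then both $\gamma_{\rm rec}(N)$ and $\gamma_{\rm cert}(N)$ are equal to
\begin{equation*}
(1+o(1))\,\frac{\bar\gamma}{\kappa(b)},\qquad b:=\frac{2\ln N}{\pi\sqrt n}.
\end{equation*}
If also $\ln N=o(\sqrt n)$, this is $(\frac\pi2+o(1))\,\bar\gamma\sqrt n/\ln N$.
\end{theorem}
\begin{proof}
Given in the appendix.
\end{proof}

In this range, then, conditions I) and O) cost asymptotically nothing. The next result shows that the need for memory comes from the LTI structure of the controller.

\begin{theorem}\label{thm:relay}
\begin{enumerate}
\item[a)] Every recovering input, however generated, has $\max_t|u[t]|\ge(1-o(1))\gamma_\circ$.
\item[b)] Fix $\theta>1$ and let $\gamma=\theta\gamma_\circ$ and $\Omega_I=\mathcal S/2$. For all large $n$ and all $\nu\le\epsilon^2$, the scheme succeeds when \eqref{eq:ctl} is replaced by the relay $u=-\gamma\sgn(B^\top Ay)$.
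\end{enumerate}
\end{theorem}
\begin{proof}
Given in the appendix.
\end{proof}

The relay is a dry-friction law. Related laws were studied for time-optimal damping of oscillators in \cite{fo}.

\begin{corollary}\label{cor}
Fix $\theta>1$ and let $\gamma=\theta\gamma_\circ$. The least order of a controller \eqref{eq:ctl} with which the scheme succeeds for all sufficiently small $\nu$ is $e^{\Theta(\sqrt n)}$. If $\theta\ge2$, it equals $e^{(\pi b_\theta/2+o(1))\sqrt n}$, where $b_\theta\in(0,1/2)$ solves $\theta be^{-b^2/2}=\sqrt{2/\pi}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:exact} to $N=\lfloor e^{\pi b\sqrt n/2}\rfloor$ with $b$ fixed. For large $n$, order $N$ is insufficient if $\theta\kappa(b)<\sqrt{2/\pi}$, and sufficient if $\theta\kappa(b)>\sqrt{2/\pi}$. By Lemma~\ref{lem:kappa}, both cases occur. Moreover, $\kappa$ is strictly increasing on $(0,1/2]$ and $2\kappa(1/2)>\sqrt{2/\pi}$.
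\end{proof}

Theorems~\ref{thm:lower} and \ref{thm:exact} rest on the following result, which does not involve the plant.

\begin{theorem}\label{thm:torus}
Let $R=R(n)\ge3$ and $b:=4\ln R/(\pi\sqrt n)$.
\begin{enumerate}
\item[a)] Every real trigonometric polynomial $f$ on $\mathbb T^p$ with $|f|\le1$ and $\wn f\le R$ satisfies $\E[fY_n]\le eb$.
\item[b)] If $R\to\infty$, then $eb$ can be replaced by $(1+o(1))\kappa(b)$.
\item[c)] If $b$ stays bounded, then for large $n$ there exist a number $a=(1+o(1))\kappa(b)/\sqrt n$ and a real linear combination $f$ of at most $2n^9R^2$ functions $\cos\langle\ell,\phi\rangle$ with $\|\ell\|_1\le n^2$, such that
\begin{equation*}
|f|\le1+3n^{-2},\qquad|\hat f(e_j)-a|\le3n^{-2}\ \text{ for all }j.
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
Given in the appendix.
\end{proof}

\subsection{Synthesis Procedure}\label{subsec:syn}

The controller that attains Theorem~\ref{thm:exact} is built from the pair $(f,a)$ of Theorem~\ref{thm:torus}~c) in three steps.

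\begin{enumerate}
\item \emph{Signal generator}: Put $\epsilon':=(1+1/n)\epsilon$, $\mu:=\rho/(1+\epsilon')<1$ and $\gamma_f:=\epsilon'n/a$. Choose real $(c,E,g)$ with
\begin{equation}\label{eq:gen}
cE^{t-1}g=-\gamma_f\,\mu^tf(\omega t),\qquad t\ge1,
\end{equation}
where $E$ has one $2\times2$ block, equal to $\mu$ times a rotation, for each cosine in $f$. The matrix $\Pi:=-\sum_{t\ge1}A^{-t}BcE^{t-1}$ satisfies $\Pi E=A\Pi+Bc$.

\item \emph{Stabilizing gain}: Take the standard minimum-energy gain $K:=-B^\top A^{-\top}\Sigma^{-1}$, where $\Sigma:=\sum_{t\ge1}A^{-t}B(A^{-t}B)^\top$.

\item \emph{Interconnection}: With $\Lambda:=B^\top/(np)$, set
\begin{equation}\label{eq:syn}
\begin{aligned}
\chi[k]&:=x_K[k]+g\Lambda y[k],\\
u[k]&=c\chi[k]+K(y[k]-\Pi\chi[k]),\\
x_K[k+1]&=E\chi[k]-g\Lambda(Ay[k]+Bu[k]).
\end{aligned}
\end{equation}
\end{enumerate}

This is a controller of type \eqref{eq:ctl}, of order at most $4n^9R^2$. At a reset, $\Lambda y$ measures the size of the kick and starts the generator in proportion to it. The gain $K$ removes what is left over.

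\section{Numerical Example}\label{sec:ex}

Take $\omega_j=(4n^2+1)^{-j}$ and $\epsilon=(2n)^{-4n}$. For $0<\|\ell\|_\infty\le2n^2$, uniqueness of balanced expansions in base $4n^2+1$ gives $(4n^2+1)^{-p}\le|\langle\ell,\omega\rangle|<1/2$. Hence $\Delta\ge\frac12(4n^2+1)^{-p}$ and $\Delta/(8M^2)\ge(2n)^{-3n}/16\ge\epsilon$, so Assumption~\ref{asu} holds. Each of these parameters has $O(n\log n)$ bits.

For $n=10^4$ and $\gamma=2\gamma_\circ$, the exponent in \eqref{eq:lower} exceeds $23.04$. Any successful LTI controller therefore has more than $10^9$ states. As $n\to\infty$, Corollary~\ref{cor} with $b_2\approx0.439$ gives a least order of about $e^{0.69\sqrt n}$. Table~\ref{tab} evaluates the formula of Theorem~\ref{thm:exact} at other orders.

\begin{table}[h]
\centering
\caption{Limiting amplitude of the best LTI controller of order $N$.}
\label{tab}
\begin{tabular}{c|cccc}
$b$ & $0.05$ & $0.1$ & $0.25$ & $0.5$\\\hline
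$\ln N/\sqrt n$ & $0.079$ & $0.157$ & $0.393$ & $0.785$\\
$\gamma_{\rm cert}(N)/\gamma_\circ$ & $15.98$ & $8.02$ & $3.29$ & $1.81$
\end{tabular}
\end{table}

\begin{remark}
The actuator is very weak compared with the kick, so recoveries are long. Some feature of this kind is unavoidable in Theorem~\ref{thm:lower}, because an input of length $T$ can be stored in a shift register of order $T$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:outro}

No refinement of the synthesis in \cite{sod} can guarantee an LTI controller of polynomial order within a constant factor of the best input amplitude. For the oscillator banks above, with small noise, the required order is $e^{\Theta(\sqrt n)}$, while a relay needs no state. Our matching upper bound covers only this family, and it uses general polytopes rather than the parallelotopes computed in \cite{sod}. It remains open whether order $e^{O(\sqrt n)}$ comes within a constant factor of the best LTI amplitude for every single-input plant, and whether active state constraints can force a larger order.

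\section*{Appendix}

The proof of Theorem~\ref{thm:torus} comes last and relies only on Lemma~\ref{lem:kappa}. We first record some estimates. Let $L:=\lceil2M/\Delta\rceil\le3M/\Delta$, so that $2L\epsilon\le1/M$. For $0<\|\ell\|_\infty\le2n^2$ and $\varrho>1$, summing geometric series gives
\begin{equation}\label{eq:geo}
\Big|\sum_{t\ge1}\varrho^{-t}e^{\ii\langle\ell,\omega\rangle t}\Big|\le\frac1\Delta,\qquad
\Big|\frac1L\sum_{t=1}^Le^{\ii\langle\ell,\omega\rangle t}\Big|\le\frac1M .
\end{equation}
Let $F\ge0$ be the product Fej\'er kernel. Its coefficients are $\hat F(\ell)=\prod_j(1-|\ell_j|/(n^2+1))$ on the $M$ indices with $\|\ell\|_\infty\le n^2$, and zero elsewhere. By Cauchy--Schwarz and Parseval, any $f$ with spectrum in these indices has $\wn f\le\sqrt M\max|f|$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}}\smallskip

We first turn an \emph{arbitrary} recovering input with $|u|\le\gamma$ into a function on the torus. Put $h[t]:=-(\epsilon/\gamma)\rho^{-t}u[t-1]$ for $1\le t\le T$, and $h[t]:=0$ for all other integers $t$. Define
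\begin{equation*}
H(\ell):=\sum_th[t]e^{-\ii\langle\ell,\omega\rangle t},\quad f_0(\phi):=\sum_th[t]F(\phi-\omega t),
\end{equation*}
so that $\hat f_0=\hat FH$. We have $|h[t]|\le\epsilon\rho^{-t}$ and $\sum_{t\ge1}\epsilon\rho^{-t}=1$. The positivity of $F$ and \eqref{eq:geo} then give
\begin{equation}\label{eq:sup}
|f_0|\le\sum_{t\ge1}\epsilon\rho^{-t}F(\phi-\omega t)\le1+\frac{M\epsilon}\Delta\le1+\frac1{8M}.
\end{equation}
Solving \eqref{eq:osc} yields $n-(\gamma/\epsilon)H(e_j)=(\rho e^{\ii\omega_j})^{-T}z_j[T]$, whose modulus is at most $\sqrt2$. Therefore
\begin{equation*}
\E[f_0Y_n]=\frac2{\sqrt n}\sum_j\mathrm{Re}\,\hat f_0(e_j)\ge\frac{n^2}{n^2+1}\Big(1-\frac{\sqrt2}n\Big)\frac{\bar\gamma}\gamma .
\end{equation*}
It follows that $f:=f_0/(1+\frac1{8M})$ satisfies
\begin{equation}\label{eq:corr}
|f|\le1,\qquad\E[fY_n]\ge(1-2/n)\,\bar\gamma/\gamma .
\end{equation}

We next show that, with $s:=n+n_K$,
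\begin{equation}\label{eq:wiener}
\wn f\le3m\sqrt s .
\end{equation}
The function $f$ is linear in $h$, and \eqref{eq:sup} holds for each piece separately. We may thus assume that $h$ vanishes outside an interval, on which it is the output of an autonomous linear system of order at most $s$, with state matrix $A_{CL}/\rho$.

Consider the windows $\mathbf h_t:=(h[t+\tau])_{\tau=1}^{L}\in\mathbb C^L$. Those contained in the interval lie in the range of one observability matrix. Let $\Gamma$ be the orthogonal projector onto this range, whose dimension is at most $s$. At most $2L$ other windows are nonzero, and each has norm at most $\epsilon\sqrt L$. For $\|\ell\|_\infty\le n^2$, define the unit vector $\mathbf v_\ell:=L^{-1/2}(e^{\ii\langle\ell,\omega\rangle\tau})_{\tau=1}^L$. Then
\begin{equation*}
\sum_te^{-\ii\langle\ell,\omega\rangle t}\,\mathbf h_t=\sqrt L\,H(\ell)\,\mathbf v_\ell .
\end{equation*}
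Applying $I-\Gamma$ gives $|H(\ell)|\,\|(I-\Gamma)\mathbf v_\ell\|\le2L\epsilon\le1/M$.

By \eqref{eq:geo}, the off-diagonal entries of the Gram matrix of the $M$ vectors $\mathbf v_\ell$ have modulus at most $1/M$. That matrix thus has norm at most $2$, whence $\sum_\ell\|\Gamma\mathbf v_\ell\|^2\le2s$. Using $1\le\|\Gamma\mathbf v_\ell\|+\|(I-\Gamma)\mathbf v_\ell\|$, then Cauchy--Schwarz and Parseval, we obtain
\begin{equation*}
\wn f\le\sum_\ell|\hat f(\ell)|\,\|\Gamma\mathbf v_\ell\|+1\le\sqrt{2s}+1\le3\sqrt s .
\end{equation*}
This proves \eqref{eq:wiener}. Finally, \eqref{eq:corr} and Theorem~\ref{thm:torus}~a) with $R=3m\sqrt s$ give
\begin{equation*}
\Big(1-\frac2n\Big)\frac{\bar\gamma}\gamma\le\frac{2e\ln(9m^2s)}{\pi\sqrt n},
\end{equation*}
which is \eqref{eq:lower}.\qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:kappa}}\smallskip

The classes $\mathcal E_b$ increase with $b$. If $b'<b$ and $\psi\in\mathcal E_b$, then $\psi(\frac{b'}b\,\cdot)\in\mathcal E_{b'}$. By Bernstein's inequality, this replacement changes $\E[Y\psi(Y)]$ by at most $b-b'$, so $\kappa$ is $1$-Lipschitz. Only the odd part of $\psi$ matters, and hence
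\begin{equation*}
\kappa(b)\le\E[|Y|\min(1,b|Y|)]<\E|Y|=\sqrt{2/\pi}.
\end{equation*}
Convolving $\sgn$ with the Fej\'er kernel of bandwidth $b$ on $\mathbb R$ shows that $\kappa(b)\to\sqrt{2/\pi}$.

Now let $b\le1/2$ and $G(\eta):=\eta e^{-\eta^2/2}=\E[Y\sin\eta Y]$. The choice $\psi=\sin(b\,\cdot)$ gives $\kappa(b)\ge G(b)$. For the converse, we use an interpolation formula of the classical kind found in \cite{boas}. Put $y_k:=(k+\frac12)\pi/b$ for $k\ge0$. The functions $\sin(y_k\eta)$ form an orthogonal basis of $L^2(0,b)$. Write $G(\eta)=\sum_k(-1)^k\alpha_k\sin(y_k\eta)$. Two integrations by parts give
\begin{equation*}
\alpha_k=\frac2{by_k^2}\Big(G'(b)-(-1)^k\int_0^bG''(\eta)\sin(y_k\eta)\,d\eta\Big).
\end{equation*}
Since $\int_0^b|G''|=1-G'(b)$ and $G'(b)\ge\frac34e^{-1/8}>\frac12$, all $\alpha_k$ are positive. The series converges uniformly on $[-b,b]$, and $\eta=b$ gives $\sum_k\alpha_k=G(b)$.

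The finite measures $y\varphi(y)dy$ and $\frac12\sum_k(-1)^k\alpha_k(\delta_{y_k}-\delta_{-y_k})$ therefore have the same Fourier transform on $[-b,b]$. They give the same integral to each member of $\mathcal E_{b'}$ with $b'<b$. By dilation and dominated convergence, the same holds on $\mathcal E_b$. Thus $\kappa(b)\le\sum_k\alpha_k=G(b)$.

For the last claim, pass to subsequences. If $b_n$ is bounded, use the Lipschitz bound and $\kappa(b)\ge\frac12\min(b,\frac12)$. If $b_n\to\infty$, use the limit of $\kappa$.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:exact}}\smallskip

For the lower bound, combine \eqref{eq:corr}, \eqref{eq:wiener} and Theorem~\ref{thm:torus}~b) with $R=3\sqrt{n+N}$. Since $4\ln R/(\pi\sqrt n)=(1+o(1))b$, Lemma~\ref{lem:kappa} gives $\gamma_{\rm rec}(N)\ge(1-o(1))\bar\gamma/\kappa(b)$.

For the upper bound, we may assume that $b$ is bounded. Indeed, along a subsequence with $b\to\infty$, we can decrease $N$ so that $b$ tends to an arbitrarily large constant, and then use the limit of $\kappa$. Apply Theorem~\ref{thm:torus}~c) with $R^2=N/(4n^9)$, and form the controller \eqref{eq:syn}. Its order is at most $N$. Again $4\ln R/(\pi\sqrt n)=(1+o(1))b$, so $a=(1+o(1))\kappa(b)/\sqrt n$. As $b\sqrt n\to\infty$, for large $n$ we have
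\begin{equation}\label{eq:gf}
a\ge1/n,\qquad\gamma_f=(1+o(1))\,\bar\gamma/\kappa(b).
\end{equation}

We begin with the gain. For $x\in\mathbb R^n$, the sequence $\rho^tx^\top A^{-t}B$ is a combination of the $n$ exponentials $e^{\pm\ii\omega_jt}$, and its coefficient vector has squared norm $\|x\|^2/2$. By \eqref{eq:geo},
\begin{equation*}
x^\top\Sigma x\ge\frac{\|x\|^2}2\Big(\frac1{\rho^2-1}-\frac n\Delta\Big)\ge\frac{\|x\|^2}{8\epsilon}.
\end{equation*}
So $K$ is well defined. The identity $A\Sigma A^\top=\Sigma+BB^\top$ gives $A+BK=\Sigma A^{-\top}\Sigma^{-1}$, which is Schur, and
\begin{equation}\label{eq:K}
\|K(A+BK)^t\|=\|B^\top(A^{-\top})^{t+1}\Sigma^{-1}\|\le8\epsilon\sqrt p .
\end{equation}

Next, by \eqref{eq:gen}, the $j$th complex coordinate of $\Pi g$ is
\begin{equation*}
\gamma_f\sum_{t\ge1}(1+\epsilon')^{-t}e^{-\ii\omega_jt}f(\omega t)=\frac na\big(\hat f(e_j)+\eta_j\big).
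\end{equation*}
Here $|\eta_j|\le\epsilon'\wn f/\Delta\le4\epsilon\sqrt M/\Delta\le n^{-2}$, by \eqref{eq:geo}. The coordinate thus differs from $n$ by at most $4/(na)\le4$, so $\|\Pi g-nB\|\le4\sqrt p$.

Now close the loop without noise, and put $\tilde x:=x-\Pi\chi$. From \eqref{eq:syn} and $\Pi E=A\Pi+Bc$, we get
\begin{equation*}
\chi[t+1]=E\chi[t],\qquad\tilde x[t+1]=(A+BK)\tilde x[t].
\end{equation*}
The map $(x,x_K)\mapsto(\tilde x,\chi)$ is invertible, so $A_{CL}$ is Schur. Let $x[0]\in\mathcal R$ and $x_K[0]=0$. Then $\chi[0]=g\Lambda x[0]$, with $|\Lambda x[0]|\le1+2/n$. Since $nB\Lambda$ is the orthogonal projector onto the span of $B$, the vector
\begin{equation*}
\tilde x[0]=(I-nB\Lambda)x[0]+(nB-\Pi g)\Lambda x[0]
\end{equation*}
has norm at most $2\sqrt n+8\sqrt p$. By \eqref{eq:gen} and \eqref{eq:K}, all these trajectories satisfy $|u[t]|\le\gamma_1$, where
\begin{equation*}
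\gamma_1=\gamma_f(1+3n^{-2})(1+2/n)+O(\epsilon n)=(1+o(1))\gamma_f .
\end{equation*}
They are bounded, so $x[t]=-\sum_{k\ge1}A^{-k}Bu[t+k-1]$. Hence $|z_j[t]|\le\gamma_1/\epsilon\le2n^2<n^3$ for large $n$.

It remains to certify the controller for any $\gamma>\gamma_1$. We use a standard contractive-polytope construction \cite{bm}. For $\lambda<1$ above the spectral radius of $A_{CL}$, let $\mathcal P:=\mathcal R\times(1-\lambda)[-1,1]^{n_K}$ and
\begin{equation*}
\Omega_O:=\mathrm{conv}\bigcup_{t\ge0}\lambda^{-t}A_{CL}^t\mathcal P .
\end{equation*}
The set $\mathcal P$ is a neighbourhood of the origin, so it contains all but finitely many terms of the union. Thus $\Omega_O$ is a polytope, and $A_{CL}\Omega_O\subseteq\lambda\Omega_O$. As $\lambda\uparrow1$, we have $\lambda^{-t}A_{CL}^t\to A_{CL}^t$ uniformly in $t$. We can therefore fix $\lambda$ so that $[I_n\ O]\Omega_O\subseteq\mathcal X$ and $C_{CL}\Omega_O\subset(-\gamma,\gamma)$. With \eqref{eq:R}, this gives O) for all small $\nu$.

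For $\Omega_I=\mathcal S/2$ we have $\Omega_I\ominus\mathcal N\supseteq\mathcal S/4$. Since $A_{CL}$ is Schur, I) holds with $\varepsilon_s=\beta=1/2$ for all small $\nu$. Hence $\gamma_{\rm cert}(N)\le\gamma_1$, and \eqref{eq:gf} completes the proof.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:relay}}\smallskip

Point a) follows from \eqref{eq:corr}, which holds for every recovering input, and from $\E[fY_n]\le\E|Y_n|\to\sqrt{2/\pi}$.

For point b), let $A_0:=A/\rho$, an orthogonal matrix. Given $x$, put $f_x(\phi):=\mathrm{Re}\sum_jz_je^{\ii\phi_j}$, so that $B^\top A_0^tx=f_x(\omega t)$. Sawa's inequality \cite{sawa} states that $\E|\sum_jz_je^{\ii\phi_j}|\ge\frac{\sqrt\pi}2(\sum_j|z_j|^2)^{1/2}$. By rotation invariance, taking the real part multiplies the left side by $2/\pi$, so $\E|f_x|\ge\|x\|/\sqrt\pi$.

The convolution $f_1:=F*\sgn f_x$ satisfies $|f_1|\le1$, $\E[f_xf_1]=\frac{n^2}{n^2+1}\E|f_x|$ and $\wn{f_xf_1}\le\sqrt{pM}\|x\|$. Averaging $|f_x|\ge f_xf_1$ along $\omega t$ and using \eqref{eq:geo} gives
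\begin{equation}\label{eq:avg}
\frac1L\sum_{t=1}^L|B^\top A_0^tx|\ge(1-o(1))\frac{\|x\|}{\sqrt\pi},
\end{equation}
uniformly in $x$.

By \eqref{eq:R}, each activation starts at norm at most $r_0:=n\sqrt p+2\sqrt n$. Note that $\gamma/\sqrt\pi=(\theta-o(1))\epsilon r_0$. Suppose that the relay acts for $L$ steps from a state $x[0]$ of norm $r\in[1/4,r_0]$. During these steps,
\begin{equation*}
\|x[t]-A_0^tx[0]\|\le(\rho^L-1)r+L\rho^L(\gamma\sqrt p+\nu\sqrt n),
\end{equation*}
and the right side is $O(L\epsilon n^2)=O(n^2/M)$. We also have $uB^\top Ax\le-\gamma|B^\top Ax|+2\gamma|B^\top Av|$. Expanding the square and using $\nu\le\epsilon^2$ gives
\begin{multline*}
\|x[t+1]\|^2-\|x[t]\|^2\\
\le2\epsilon\|x[t]\|^2-2\gamma|B^\top A_0x[t]|+O(\epsilon^2n^4).
\end{multline*}
Both $1/M$ and $\epsilon$ decay faster than any power of $n$. Summing over $t$ and applying \eqref{eq:avg}, we find for large $n$ that
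\begin{equation*}
\|x[L]\|^2-r^2\le2L\epsilon\big(r^2-(\theta-o(1))r_0r+o(1)\big)\le-L\epsilon .
\end{equation*}
The norm therefore stays below $r_0+1\le n^3$. Unless the activation has already ended, the norm falls below $1/4$ within $\lceil r_0^2/(L\epsilon)\rceil$ such blocks. At that point $y\in(\frac14+\nu)\mathcal S\subseteq\Omega_I\ominus(-\mathcal V)$, and the loop opens. Finally, $\sigma=0$ occurs only when $y\in\mathcal S\ominus(-\mathcal V)$, which implies $x\in\mathcal S$.\qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:torus}}\smallskip

To prove point a), put $Q(r):=\sum_\ell\hat f(\ell)r^{\|\ell\|_1}$. Then $|Q|\le R$ on the unit disc. For real $|r|<1$, we have $Q(r)=\E[f\prod_jP_r(\phi_j)]$, where the Poisson kernel $P_r(\eta):=\sum_{k\in\mathbb Z}r^{|k|}e^{\ii k\eta}$ is positive with mean $1$. Hence $Q$ is real and $|Q|\le1$ on $(-1,1)$.

The function $q(\zeta):=Q(\tanh(\zeta/\sqrt n))$ is analytic on the strip $|\mathrm{Im}\,\zeta|<\pi\sqrt n/4$. It is bounded there by $R$, and on $\mathbb R$ by $1$. The three-lines theorem and differentiation at the origin give
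\begin{equation}\label{eq:q}
|q(\zeta)|\le e^{b|\mathrm{Im}\,\zeta|},\qquad q'(0)=\E[fY_n].
\end{equation}
Since $\ln R>1$, the circle $|\zeta|=1/b$ lies in the strip. Cauchy's estimate yields $q'(0)\le eb$.

To prove point b), take any sequence of admissible $f$. Passing to subsequences, we may assume that $b\to b_*\in[0,\infty]$. If $b_*=\infty$, use $\E[fY_n]\le\E|Y_n|\to\sqrt{2/\pi}$ and Lemma~\ref{lem:kappa}.

If $b_*=0$, the functions $q(\zeta/b)$ are bounded by $e^{|\mathrm{Im}\,\zeta|}$ on the strips $|\mathrm{Im}\,\zeta|<\ln R$, which exhaust $\mathbb C$. They form a normal family whose limits lie in $\mathcal E_1$. Bernstein's inequality gives $\limsup q'(0)/b\le1$, and $\kappa(b)/b\to1$ by Lemma~\ref{lem:kappa}.

Suppose that $0<b_*<\infty$. By \eqref{eq:q}, along a subsequence $q$ converges locally uniformly to some $q_*\in\mathcal E_{b_*}$. The signed measures $\mathcal I\mapsto\E[f\mathbf 1_{\{Y_n\in\mathcal I\}}]$ are dominated in absolute value by the laws of $Y_n$. Along a further subsequence, they therefore converge weakly to $\psi(y)\varphi(y)dy$, for some measurable $\psi:\mathbb R\to[-1,1]$. We show that $\psi\in\mathcal E_{b_*}$.

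Fix a real $\zeta$ and let $r=\tanh(\zeta/\sqrt n)$. Uniformly in $\eta$,
\begin{equation*}
\ln P_r(\eta)=-r^2+2r\cos\eta+r^2\cos2\eta+O(|r|^3).
\end{equation*}
Summing over $j$ and using the law of large numbers shows that $\prod_jP_r(\phi_j)-e^{\zeta Y_n-\zeta^2/2}\to0$ in probability. Both terms are bounded in $L^2$, the first because $(\E P_r^2)^p=\cosh^p(2\zeta/\sqrt n)\le e^{\zeta^2}$. So the convergence also holds in $L^1$, and uniform integrability gives
\begin{equation*}
q_*(\zeta)=\int\psi(y)e^{\zeta y-\zeta^2/2}\varphi(y)\,dy=(\psi*\varphi)(\zeta).
\end{equation*}
The Fourier transform of $q_*$ is supported in $[-b_*,b_*]$, and that of $\varphi$ is smooth and has no zeros. Hence the Fourier transform of $\psi$ is supported in $[-b_*,b_*]$, and $\psi$ agrees almost everywhere with a member of $\mathcal E_{b_*}$. Thus $\E[fY_n]\to\E[Y\psi(Y)]\le\kappa(b_*)=\lim\kappa(b)$.

To prove point c), choose an odd $\psi\in\mathcal E_b$ with $\E[Y\psi(Y)]\ge(1-1/n)\kappa(b)$. On the unit disc, $|\mathrm{Im}\artanh r|<\pi/4$. So $\psi(\sqrt n\artanh r)=\sum_kc_kr^k$ is bounded by $R$ there, and its real coefficients satisfy $|c_k|\le R$. With $\vartheta:=1-1/n$, define
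\begin{equation*}
\begin{gathered}
\widetilde Y_n:=\sqrt n\artanh(\vartheta Y_n/\sqrt n),\\
f_*:=\psi(\widetilde Y_n)=\sum_kc_k\vartheta^k(Y_n/\sqrt n)^k .
\end{gathered}
\end{equation*}
Then $|f_*|\le1$. By symmetry, all the coefficients $\hat f_*(e_j)$ equal $a:=\E[f_*Y_n]/\sqrt n$.

The Taylor coefficients of $\artanh$ are nonnegative and $|Y_n|\le\sqrt n$. Hence $|\widetilde Y_n-Y_n|\le(|Y_n|+|Y_n|^3\artanh\vartheta)/n$, which tends to $0$ in $L^2$. Since $Y_n\to Y$ in law with equal second moments, we may couple them so that $Y_n-Y\to0$ in $L^2$. Bernstein's inequality and $\psi(0)=0$ give
\begin{equation*}
|Y_n\psi(\widetilde Y_n)-Y\psi(Y)|\le b|Y_n||\widetilde Y_n-Y|+b|Y||Y_n-Y| .
\end{equation*}
The right side has expectation $o(b)$, which is $o(\kappa(b))$ because $b$ is bounded. Thus $a=(1+o(1))\kappa(b)/\sqrt n$.

It remains to approximate $f_*$ by a short sum. Let $f_2$ consist of the terms with $k\le n^2$. Since $\wn{Y_n/\sqrt n}=1$ and $\ln R=O(\sqrt n)$, for large $n$ we have
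\begin{equation*}
W:=\wn{f_2}\le nR,\qquad|f_*-f_2|\le nRe^{-n}\le n^{-2}.
\end{equation*}
Moreover, $f_2=\sum_\ell\hat f_2(\ell)\cos\langle\ell,\phi\rangle$, with real coefficients and $\|\ell\|_1\le n^2$. Draw $J:=\lceil n^9R^2\rceil$ indices $\ell^{(1)},\dots,\ell^{(J)}$ independently, with probabilities $|\hat f_2(\ell)|/W$, and set
\begin{equation*}
f(\phi):=\frac WJ\sum_{k=1}^J\sgn\big(\hat f_2(\ell^{(k)})\big)\cos\langle\ell^{(k)},\phi\rangle .
\end{equation*}
At each fixed $\phi$, Hoeffding's inequality bounds the probability of $|f-f_2|>n^{-2}$ by $2e^{-J/(2n^4W^2)}\le2e^{-n^3/2}$. The difference $f-f_2$ is $2n^3R$-Lipschitz for the maximum norm on $\mathbb T^p$. A grid of mesh at most $1/(2n^5R)$ needs only $e^{O(n^2)}$ points. By the union bound, some outcome has $|f-f_2|\le n^{-2}$ on the grid, and hence $|f-f_2|\le2n^{-2}$ everywhere. Then $|f-f_*|\le3n^{-2}$, which implies both inequalities in point c).\qed

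\end{document}
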